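\documentclass{llncs}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\cm}{\mathrm{cm}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\bnd}{\mathrm{bound}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Unsafe}{\mathit{Unsafe}}
\newcommand{\ATR}{\mathsf{ATR}_0}

\begin{document}
\title{The size of finite countermodels for parameterized tree systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lisitsa showed that whenever monotonic abstraction proves a parameterized tree system safe, a finite countermodel does so too. We determine, for binary trees, how large that countermodel has to be in the worst case. Let $K(k,n)$ be the greatest length of a bad sequence of binary trees with $k$ labels whose $i$th member has at most $n+i$ nodes. We prove upper and lower bounds of the form $2^{K(k,n)}$, where $k$ measures the system and $n$ the unsafe patterns. They match up to a polynomial change of $k$ and a linear change of $n$. For one fixed system, the size of the smallest countermodels is bounded by no provably recursive function of $\ATR$. The lower bound also holds for nondeterministic tree automata accepting inductive invariants. With a system depending on the checker, it holds for the space used by any sound checker of safety certificates.
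\end{abstract}

\section{The Cost of Relative Completeness}

The finite countermodel (FCM) method proves safety by translating reachability into first-order derivability and then searching for a finite model in which no unsafe state is reachable. Lisitsa \cite{L11} applied it to parameterized tree systems and showed that it succeeds whenever the monotonic abstraction method of \cite{PTS} does. In his experiments every model was found within hundredths of a second, including one for a protocol on which monotonic abstraction had taken more than an hour. The completeness theorem itself gives no bound on the size of the model.

In this paper we ask what bound can be added to that theorem. The answer is given by the function $K(k,n)$ from Friedman's finite form of Kruskal's theorem for labelled binary trees. All our results concern systems on binary trees that monotonic abstraction proves safe.

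\begin{itemize}
\item If the system has $q$ states and rules of at most $r$ nodes, and the unsafe patterns have at most $n$ nodes, then a countermodel with at most $2^{K(10qr,n)}$ elements exists (Theorem~\ref{th:upper}).
\item For each $k$ there is a system of size polynomial in $k$ which, for specifications of size $O(n)$, needs more than $2^{K(k,n)}$ elements (Theorem~\ref{th:lower}).
\item Changing the translation or the language of invariants does not help. For each sound checker of certificates and each $k$, some system forces it to use space greater than $2^{K(k,n)}$ for all large $n$ (Theorem~\ref{th:any}).
\item Already for $k=4$ no provably recursive function of $\ATR$ bounds the countermodels (Corollary~\ref{cor:atr}).
\end{itemize}

The highest published lower bounds that we know of for such verification problems are at the level of $F_{\varepsilon_0}$, a function that is provably recursive in $\ATR$ (see Section~\ref{sec:rel}). Their proofs copy and rearrange ordinal notations. That is hard to do here: a tree system can only relabel nodes, and the abstraction may delete nodes at both ends of a copy in progress. Our system instead searches through all bad sequences, which it stores as numbers. Trees serve only as tags that prevent deletions from shortening the search.

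\subsection{Preliminaries}

A \emph{tree} is finite, ordered and labelled, and each of its nodes has zero or two children. We write $|\tau|$ for the number of nodes. An \emph{embedding} is an injective, label-preserving map $f$ between trees such that $u$ lies in the left (right) subtree of $v$ iff $f(u)$ lies in the left (right) subtree of $f(v)$. Its image is a \emph{copy} of the embedded tree, and is closed under meets (nearest common ancestors). We write $\tau\preceq\tau'$ if $\tau$ embeds into $\tau'$.

A sequence $b_1,\dots,b_m$ of trees is \emph{bad} if $b_i\not\preceq b_j$ whenever $i<j$. It is \emph{$n$-controlled} if $|b_i|\le n+i$ for all $i$. For $k,n\ge1$, let $K(k,n)$ be the greatest length of an $n$-controlled bad sequence over $k$ labels. There is no infinite bad sequence \cite{Kruskal}, so $K(k,n)$ is finite by K\"onig's lemma.

\section{Parameterized Tree Systems and Countermodels}

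We recall the setting of \cite{PTS} and \cite[Section 5]{L11}.

\subsection{Systems and Monotonic Abstraction}

A \emph{parameterized tree system} ${\cal P}$ consists of a finite set $Q$ of states and a finite set of rules. A rule is a pattern of nodes labelled by pairs from $Q\times Q$. The pattern is a tree, except that a node may have a single child, which then matches on either side. A step $\tau\Rightarrow\tau'$ finds the pattern in $\tau$, with children matched to children and with the first components as labels, and replaces those labels by the second components.

An \emph{instance} is a triple $I=({\cal P},\Init,\Unsafe)$, where $\Init$ is a regular set of trees over $Q$ and $\Unsafe$ is the $\preceq$-upward closure of a finite set of \emph{generators}. It is \emph{safe} if no run leads from $\Init$ to $\Unsafe$. An \emph{inductive invariant} is a set of trees that includes $\Init$, is closed under $\Rightarrow$ and is disjoint from $\Unsafe$.

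An \emph{abstract step} has the form $\tau\succeq\tau'\Rightarrow\tau''$. The instance is \emph{abstractly safe} if no sequence of abstract steps leads from $\Init$ to $\Unsafe$. These are exactly the instances verified by the backward reachability algorithm of \cite{PTS}.

In an abstract run we fix the embeddings and identify each node of $\tau'$ with its image in $\tau$. The other nodes of $\tau$ are \emph{lost}. Thus nodes keep their identity along the run, and the left and right subtree relations between surviving nodes never change.

\subsection{The First-Order Translation}

The vocabulary has a constant $e$ and a binary symbol $f_a$ for each $a\in Q$. The term $t_\tau$ is $f_a(e,e)$ if $\tau$ is a leaf $a$, and $f_a(t_{\tau_1},t_{\tau_2})$ if $\tau=a(\tau_1,\tau_2)$. The theory $\Phi_I$ has the following universally closed axioms.

\begin{enumerate}
\item $R(\rho,\rho')$ for each rule and each choice of sides for its single children. Here $\rho,\rho'$ are the terms for the two sides of the rule, with distinct variables for the missing children, placed identically in both terms.
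\item $R$ is reflexive and transitive, and $R(x,y)\land R(z,v)\to R(f_a(x,z),f_a(y,v))$.
\item For a tree automaton accepting $\Init$: $I_\theta(f_a(e,e))$ if the leaf $a$ can receive state $\theta$; $I_{\theta_1}(x)\land I_{\theta_2}(y)\to I_\theta(f_a(x,y))$ for each transition; and $I_\theta(x)\to\Init(x)$ for each final $\theta$.
\item The same axioms for $\Unsafe$, with separate predicates.
\end{enumerate}

A \emph{countermodel} for $I$ is a model of $\Phi_I$ in which $\exists x\exists y\,(\Init(x)\land R(x,y)\land\Unsafe(y))$ is false. Let $\cm(I)$ be the least size of a countermodel. By \cite[Theorem 2]{L11} it is finite when $I$ is abstractly safe.

\begin{problem}
How large can $\cm(I)$ be for an abstractly safe instance $I$?
\end{problem}

\begin{proposition}\label{prop:inv}(countermodels give invariants)
If $I$ has a countermodel with $m$ elements, then a tree automaton with $m$ states accepts an inductive invariant of $I$.
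\end{proposition}

\begin{proof}
The automaton evaluates $t_\tau$ in the model. It accepts if the value $y$ satisfies $\exists x\,(\Init(x)\land R(x,y))$. The axioms give $\Init(t_\tau)$ for initial $\tau$, $\Unsafe(t_\tau)$ for unsafe $\tau$, and $R(t_\tau,t_{\tau'})$ whenever $\tau\Rightarrow\tau'$. As $R$ is reflexive and transitive, the accepted set is an inductive invariant. \qed
\end{proof}

The same proof applies to the translation of tree transducers in \cite[Section 3]{L11}. Our lower bound therefore covers both translations.

\section{From Monotonic Abstraction to Bounded Countermodels}

\begin{lemma}\label{lem:pre}(small predecessors)
Suppose that all rules have at most $r$ nodes and $\tau\Rightarrow\tau'\succeq g$. Then there are $\tau_0\preceq\tau$ and $\tau_0'$ with $\tau_0\Rightarrow\tau_0'\succeq g$ and $|\tau_0|\le|g|+5r$.
\end{lemma}

\begin{proof}
The trees $\tau$ and $\tau'$ have the same nodes. Take a copy of $g$ in $\tau'$, add the nodes matched by the rule, and close under meets. Adding one node to a meet-closed set creates at most one further meet, so at most $2r$ nodes are added.

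Some chosen nodes may now have chosen descendants on one side only. Each of them is an added node, or a leaf of the copy with a matched node below it. Hence there are at most $3r$ of them. For each, choose also its child on the empty side. The chosen nodes form trees $\tau_0\preceq\tau$ and $\tau_0'\preceq\tau'$, which retain the occurrence of the rule and the copy of $g$. \qed
\end{proof}

\begin{theorem}\label{th:upper}(upper bound)
Let $I$ be an abstractly safe instance with $q$ states, rules of at most $r$ nodes and generators of at most $n$ nodes, where $q,r,n\ge1$. Then $\cm(I)\le 2^{K(10qr,n)}$.
\end{theorem}

\begin{proof}
We build a bad sequence $g_1,g_2,\dots$, starting with the minimal generators of $\Unsafe$. Let $U$ be the upward closure of the trees listed so far. While there is a step $\tau\Rightarrow\tau'$ with $\tau\notin U$ and $\tau'\succeq g_i$ for some $i$, append the tree $\tau_0$ of Lemma~\ref{lem:pre}. This tree is outside $U$, so the sequence stays bad and the process stops. We have $|g_i|\le n+5r(i-1)$. The final set $U$ includes $\Unsafe$ and is closed under predecessors. Each of its members has an abstract run to $\Unsafe$, so $U\cap\Init=\emptyset$.

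We first bound $\sigma=\sum_i|g_i|$. Replace $g_i$ by a block of $5r|g_i|$ trees, one for each $j\in\{1,\dots,5r\}$ and each node $v$ of $g_i$. In that tree every label is extended by $j$ and by a bit that is set only at $v$. The trees of one block are distinct and of equal size, hence incomparable. An embedding between trees of different blocks gives an embedding between the corresponding $g_i$. So the new sequence is bad. Block $i$ starts after position $5r(i-1)$, so the sequence is $n$-controlled. Therefore $K(10qr,n)\ge5\sigma$.

Now we build the model. Let $B$ be the set of all trees formed by a node of some $g_i$ together with all its descendants. Then $|B|\le\sigma$. Put $h(\tau)=\{b\in B\mid b\preceq\tau\}$. The value $h(\tau)$ determines whether $\tau\in U$, and $h(a(\tau_1,\tau_2))$ is determined by $a$, $h(\tau_1)$ and $h(\tau_2)$. The domain consists of the values of $h$ and two new elements $e,\bot$. The symbols are interpreted as follows.

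\begin{itemize}
\item The constant $e$ denotes $e$. We put $f_a(e,e)=h(a)$ and $f_a(h(\tau_1),h(\tau_2))=h(a(\tau_1,\tau_2))$. All other values of $f_a$ are $\bot$.
\item $R$ holds of $(e,e)$, of $(\bot,\bot)$, and of those pairs $(h(\tau),h(\tau'))$ such that $C[\tau']\in U$ implies $C[\tau]\in U$ for every one-hole context $C$. This does not depend on the choice of $\tau$ and $\tau'$.
\item Each unary predicate is the image under $h$ of the set of trees it describes.
\end{itemize}

Axioms 2--4 hold by construction. The two terms of an axiom of type 1 have the same shape. So under any assignment either both denote $\bot$, or they denote $h(\tau)$ and $h(\tau')$ with $\tau\Rightarrow\tau'$. In the second case $C[\tau]\Rightarrow C[\tau']$ for all $C$, and $R$ holds because $U$ is closed under predecessors.

If $R(h(\tau),h(\tau'))$ held with $\tau$ initial and $\tau'$ unsafe, the empty context would give $\tau\in U$, which is false. So we have a countermodel. Its size is at most $2^\sigma+2$, and $K(10qr,n)\ge\max(5\sigma,2)$ gives the bound. \qed
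\end{proof}

\section{From Bad Sequences to Tree Systems}

Fix $k\ge1$. We construct a system that does not depend on $n$. It reads $n\ge1$ from its initial tree.

\subsection{Codes of Bad Sequences}

The \emph{tour} of $a(\tau_1,\tau_2)$ visits the root in phase 1, tours $\tau_1$, visits the root in phase 2, tours $\tau_2$, and visits the root in phase 3. A leaf receives its three visits in succession. Embeddings preserve the order of visits. A set of nodes \emph{spells} the word of pairs (label, phase) read at the visits to its members. Let $w(b)$ be the word spelled by all nodes of $b$.

\begin{lemma}\label{lem:word}
A set of nodes spells $w(b)$ iff it is a copy of $b$.
\end{lemma}

\begin{proof}
A copy spells $w(b)$ because embeddings preserve the order of visits. Conversely, in any spelled word the letters of phases 1 and 3 form matching brackets, one pair for each node. The phase 2 letter of a node is the only letter inside its pair that is outside all inner pairs. A node $u$ lies in the left (right) subtree of $v$ iff its letters lie between the first and second (second and third) letters of $v$. So equality with $w(b)$ defines an embedding of $b$ onto the set. \qed
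\end{proof}

Call $1,\dots,k$ \emph{colours}, and identify the pairs (colour, phase) with the digits $1,\dots,3k$. The \emph{code} of a sequence $b_1,\dots,b_m$ of coloured trees is the number written $w(b_1)\cdots w(b_m)$ in base $3k$ with these digits. The code determines the sequence, and the empty sequence has code $0$.

Let $G$ be the finite set of codes of $n$-controlled bad sequences, and let $N=\max G$. A longest sequence has a code of at least $3K(k,n)$ digits. A single tree with $n$ or $n+1$ nodes has a code of at least $3n$ digits. Hence
\begin{equation}\label{eq:N}
N>2^{K(k,n)}\qquad\mbox{and}\qquad N>2^n.
\end{equation}

We call $c'$ a \emph{successor} of $c$ if both are in $G$ and the sequence of $c'$ extends that of $c$ by one tree. For $c\in G$, let $\bnd(c)$ be the least natural number exceeding all successors of $c$. For $c\in G\setminus\{0\}$, let $\last(c)$ be the last tree of its sequence.

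If $c$ codes $m$ trees, then it has between $3m$ and $c$ digits. So
\begin{equation}\label{eq:succ}
\mbox{every successor of $c$ has at most $2c+3n+3$ digits.}
\end{equation}
Embeddability can be decided in linear space by trying all sets of nodes. Given $n$ and $c$ in unary, we can therefore decide $c\in G$ and compute $\last(c)$ and $\bnd(c)$ in space $O(n+c)$. We can decide the successor relation in space $O(n+c+c')$. The machines need a constant number of tracks of digits, so they are linear bounded automata of size polynomial in $k$.

A \emph{guard} is a predicate $H(n,s)$ accepted by a nondeterministic linear bounded automaton on unary input. The construction takes a guard as a parameter.

\subsection{Programs and Their Memory}

We describe the system as a nondeterministic program with finite control and a fixed number of pebbles. An instruction inspects the node under a pebble and may relabel it. It may also move the pebble to a specified child, or to the parent, learning from which side it came. If a move is impossible or a check fails, the program \emph{blocks}.

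Such a program is a parameterized tree system of polynomial size with rules of shape $\bullet(\bullet,\bullet)$. The state of a node records its label and its pebbles, and exactly one node also carries the control state. One group of rules passes the control state unchanged between a parent and either child. The other rules execute an instruction when the control state and the relevant pebble are both in the pattern.

Each label includes a \emph{sort}, which never changes. Define
\[
\begin{array}{ll}
\pi_0=\mathsf{end}, & \pi_{i+1}=\mathsf{par}(\pi_i,\mathsf{end}),\\[2pt]
A::=\mathsf{end}\mid\mathsf{cell}(A,A),\qquad & D::=\mathsf{end}\mid\mathsf{link}(\mathsf{pair}(A,A),D).
\end{array}
\]
The set $\Init_n$ consists of the trees $\mathsf{root}(\pi_n,D)$ with at least two links. Two pebbles lie permanently on the first two links, and a pebble \emph{top} starts on the second link. The other pebbles start at the root and return there after each operation of the program. The control state starts at the root. An automaton with $O(n)$ states accepts $\Init_n$.

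Each cell has a \emph{mark} bit, a \emph{selection} bit, a colour or a blank, and a work symbol. Each $\mathsf{par}$ node has a work symbol. Initially all these fields are zero or blank.

The two subtrees of a $\mathsf{pair}$ node are \emph{areas}. A link together with its two areas is a \emph{frame}. The right area is a \emph{counter}, whose value is its number of surviving marked cells. The left area is a \emph{tag}. A tag \emph{contains} $b$ if some of its surviving cells, labelled by their colours, form a copy of $b$. In the first frame the left area is used instead as one more counter, the \emph{budget} $s$.

The set $\Unsafe_n$ has the single generator $\mathsf{root}^*(\pi_n,\mathsf{end})$, of $2n+3$ nodes. Here $\mathsf{root}^*$ is the root carrying its pebbles and the control state \emph{halt}. Before entering \emph{halt}, the program performs a \emph{clean-up}: it blanks the $\mathsf{par}$ nodes and inspects every pebble once.

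Lost nodes and pebbles never reappear. So in an abstract run from $\Init_n$ to $\Unsafe_n$, the root, all $n$ $\mathsf{par}$ nodes, the control state and all pebbles survive until the clean-up begins. \emph{In the rest of this section we consider only runs with this property.}

The \emph{stack} is the list of frames whose links survive, from the first link to \emph{top}. We number them $0,1,\dots,m$ by their current position, and write $x_i$ and $c_i$ for their tags and counters. Frames $0$ and $1$ are never lost, and $c_0$ will always be $0$. The links of the stack form a path of right children. To use the areas of a frame, the program puts a pebble on the left child of its link and blocks unless this is a $\mathsf{pair}$ node. If it is, it is the original $\mathsf{pair}$ node of that link.

\subsection{Checks}

To \emph{sweep} an area, the program keeps a pebble on its $\mathsf{pair}$ node and moves another along the tour of the area. Nodes of sort $\mathsf{end}$ are treated as leaves, and the sweep blocks at a cell that has lost its children. Every move goes to the next visit in the current tree, and losses preserve the order of the remaining visits. Therefore:

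\begin{quote}
(S) In a completed sweep the visits occur in their original order. Every node receives an initial segment of its three visits, and a node that survives the sweep receives all three.
\end{quote}

With one sweep the program can reset a counter, recolour a tag arbitrarily, or set the selection bits. It can also \emph{increment} a counter by marking one unmarked cell of its choice.

A \emph{computation on} one or two counters simulates a linear bounded automaton. The tape consists of the work symbols of the $\mathsf{par}$ nodes and of the marked cells of these counters, the latter in order of first visit. A pebble reaches the neighbouring marked cell by following the tour forwards or backwards. The computation begins by writing $n$ and the counter values in unary. It may also read a one-way input supplied by a sweep of another area.

A computation changes only work symbols. If its counters lose no marked cell, then the tape is intact and the simulation is correct unless it blocks. Otherwise we assume nothing about its answer.

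The program uses five checks.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Check & Computation on & Condition\\ \hline
$\mathrm{Guard}$ & $s$ & $H(n,s)$\\
$\mathrm{NotSucc}(c,c')$ & $c,c'$ & $c'$ is not a successor of $c$\\
$\mathrm{Done}(c,c')$ & $c$ & $c'\ge\bnd(c)$ and $s\ge c$\\
$\mathrm{Contains}(c,x)$ & $c$ & $x$ contains $\last(c)$\\
$\mathrm{Avoids}(c,x)$ & $c$ & $x$ does not contain $\last(c)$\\ \hline
\end{tabular}
\end{center}

A check blocks if the value $\bnd(c)$ or $\last(c)$ that it needs is undefined. The first two checks are just computations. $\mathrm{Done}$ counts the marked cells met in a sweep of $c'$ and in a sweep of $s$, in each case up to the required threshold. $\mathrm{Contains}$ selects an arbitrary set of cells of $x$, sweeps $x$, and passes if the visits to selected cells yield $w(\last(c))$.

$\mathrm{Avoids}$ runs through all selections by counting in binary. It deselects all cells of $x$ and then repeats the following round.
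\begin{enumerate}
\item Sweep $x$, and block if the visits to selected cells yield $w(\last(c))$.
\item Sweep $x$, looking at first visits only. Deselect cells until an unselected cell is met, and select that cell. If no unselected cell is met, pass.
\end{enumerate}

\begin{proposition}\label{prop:checks}(adequacy of checks)
\begin{enumerate}
\item Without losses, a check whose condition holds can be passed.
\item Suppose a check is passed in an abstract run, and the counters on which it computes lose no marked cell during it. Then the condition of $\mathrm{Avoids}$ holds at the end of the check, and the condition of any other check holds at its start.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 follows from the descriptions and Lemma~\ref{lem:word}. In part 2 the computations are correct, which settles $\mathrm{Guard}$ and $\mathrm{NotSucc}$. By (S) a sweep counts no cell twice, which settles $\mathrm{Done}$. Let $b=\last(c)$.

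For $\mathrm{Contains}$, the word $w(b)$ has equally many letters of each phase. By (S), every selected cell that was visited at all was therefore visited three times. These cells spell $w(b)$, so they formed a copy of $b$ at the start of the check.

For $\mathrm{Avoids}$, suppose that a copy $Z$ of $b$ survives until the end. Number the cells present at the start in order of first visit. Give the $i$th cell weight $2^i$, and let $W$ denote total weight. We show that the selected set $Y$ satisfies $W(Y)\le W(Z)$ at the start of every round, and that no round passes.

Initially $Y$ is empty. If $Y=Z$, the first sweep yields $w(b)$ by (S), and the check blocks. So let $W(Y)<W(Z)$. The last cell $z$ on which $Y$ and $Z$ differ belongs to $Z\setminus Y$. Since $z$ survives, the second sweep selects a cell $u$ no later than $z$, and the round does not pass. After $z$, the selected cells are still exactly those of $Z$. If $u$ precedes $z$, then $z$ stays unselected and the new weight is less than $W(Z)$. If $u=z$, then all surviving cells before $z$ have been deselected, and the new selection is a subset of $Z$. This proves the claim, which contradicts the assumption that the check was passed. \qed
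\end{proof}

\subsection{The System}

The system ${\cal P}_{k,H}$ repeatedly chooses one of the following operations. Here $m\ge1$ is the position of the top frame.

\begin{description}
\item[Grow.] Check $\mathrm{Guard}$ and increment $s$.
\item[Skip.] Check $\mathrm{NotSucc}(c_{m-1},c_m)$ and increment $c_m$.
\item[Push.] Move \emph{top} to the next link. Reset the new counter $c_{m+1}$ and recolour the new tag $x_{m+1}$ arbitrarily. Then walk up the stack and check $\mathrm{Avoids}(c_i,x_{m+1})$ at each of the frames $i=m-1,\dots,1$ that is still present.
\item[Pop] (if $m\ge2$). Check $\mathrm{Contains}(c_{m-1},x_m)$ and $\mathrm{Done}(c_{m-1},c_m)$. Move \emph{top} to frame $m-1$ and increment $c_{m-1}$.
\item[Halt] (if $m=1$). Check $\mathrm{Done}(c_0,c_1)$, clean up, and enter \emph{halt}.
\end{description}

An operation first places pebbles on links $m-1$ and $m$ and keeps them there while it works. Losses before this placement are counted as occurring between operations.

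Without losses, the program makes a depth-first search of $G$, which it can finish only if $s\ge N$. Losing marks only sets the search back. The danger is the loss of a whole frame, after which a larger counter takes the place of a smaller one. The tags guard against this. To be popped, a frame must contain the last tree coded in the frame before it, and all later tags were checked to avoid that tree.

\subsection{Adequacy of the Construction}

Call a tree \emph{large} if it has at least $K(k,n)+2$ links and every area other than the budget has cells at all positions of depth at most $N$. Such an area can hold any counter value up to $N+1$, and any tree $\last(c)$.

\begin{proposition}\label{prop:run}(a full budget suffices)
Consider a large configuration between operations, with $m=1$, $c_0=c_1=0$ and $s\ge N$. It has a run without losses to $\Unsafe_n$.
\end{proposition}

\begin{proof}
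Suppose that $c_i$ is a successor of $c_{i-1}$ for $1\le i<m$, and that $c_m\le N$. Then $m\le K(k,n)+1$. We show by downward induction on $m$ that the program can increase $c_m$ by one, returning to the same top frame with the other counters and the colours of the stack unchanged.

If $c_m$ is not a successor of $c_{m-1}$, use Skip. Otherwise $m\le K(k,n)$. Use Push, colouring a copy of $\last(c_m)$ in the new tag and leaving its other cells blank. The checks pass because $c_m$ codes a bad sequence. By induction, raise $c_{m+1}$ to $N+1$. Then use Pop.

In particular, $c_1$ can be raised to $N+1$, after which Halt succeeds. \qed
\end{proof}

\begin{proposition}\label{prop:safe}(a full budget is necessary)
If $H(n,s_0)$ fails for some $s_0<N$, then $({\cal P}_{k,H},\Init_n,\Unsafe_n)$ is abstractly safe.
\end{proposition}

\begin{proof}
Suppose that an abstract run reaches $\Unsafe_n$, and consider it up to the clean-up. We always have $s\le s_0$. Indeed, to exceed $s_0$ for the first time, Grow would have to start with $s=s_0$ and lose no marked cell of the budget. Its check would then fail.

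Let $b_1,\dots,b_L$ be the sequence with code $N$, and let $\beta_j$ be the code of $b_1,\dots,b_j$. Thus $0=\beta_0<\beta_1<\dots<\beta_L=N$. For $1\le j\le\min(m,L)$, say that the stack \emph{matches up to $j$} if
\[
c_i\ge\beta_i\ \ (1\le i\le j)\qquad\mbox{and}\qquad x_i\mbox{ contains }b_{i-1}\ \ (2\le i\le j).
\]
We prove that the following holds between operations.

\begin{quote}
$(*)$ For every $j$, if the stack matches up to $j$, then $c_j=\beta_j$ and no tag $x_i$ with $j+2\le i\le m$ contains $b_j$.
\end{quote}

A \emph{residue} of a stack is obtained by deleting cells, and deleting frames other than $0$ and $1$.

\begin{lemma}\label{lem:res}
Let $S$ satisfy $(*)$ and let $S'$ be a residue of $S$. If $S'$ matches up to $j$, then its frames $1,\dots,j$ are frames $1,\dots,j$ of $S$, and their counters have values $\beta_1,\dots,\beta_j$ in both stacks. Moreover, $S'$ satisfies $(*)$.
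\end{lemma}

\noindent{\it Proof of Lemma.}
Frame $1$ is the same in both stacks. Suppose that frames $1,\dots,i$ are the same, where $i\le j$. Then $S$ matches up to $i$. By $(*)$, $c_i=\beta_i$ in $S$, and hence in $S'$. Also by $(*)$, the only later frame of $S$ whose tag can contain $b_i$ is frame $i+1$. If $i<j$, this must therefore be frame $i+1$ of $S'$. This proves the first assertion by induction. The second follows, since deletions cannot increase the position of a frame or create a copy of $b_j$. $\Box$

\medskip

Initially $c_1=0<\beta_1$, so $(*)$ holds. By the lemma it is preserved by losses between operations and by Grow. Now let another operation, with any losses, lead from a stack $S$ satisfying $(*)$ to a stack $S'$. Suppose that $S'$ matches up to $j$.

\begin{itemize}
\item \emph{Push.} Removing the top frame of $S'$ gives a residue $S^\circ$ of $S$. The new counter is $0$, so $j$ is not the top position of $S'$, and $S^\circ$ matches up to $j$. By the lemma, only the new tag could violate $(*)$, and only if its position is at least $j+2$. In that case frame $j$ lies strictly above the old top. It survived the operation, and by the lemma its counter was $\beta_j$ throughout. So $\mathrm{Avoids}$ was passed at this frame. By Proposition~\ref{prop:checks}, the new tag does not contain $b_j$.

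\item \emph{Skip and Pop.} Erasing the new mark from $S'$, if it survives, gives a residue $S^\circ$ of $S$. If $j$ is not the top position of $S'$, then $S^\circ$ matches up to $j$ and the lemma gives what we need. If $j$ is the top position, we only have to exclude $c_j>\beta_j$ in $S'$.

Assume this inequality. Then $S^\circ$ matches up to $j$. By the lemma, frames $1,\dots,j$ are those of $S$, and their counters were $\beta_1,\dots,\beta_j$ during all checks of the operation. So Proposition~\ref{prop:checks} applies.

For Skip, it says that $\beta_j$ is not a successor of $\beta_{j-1}$, which is false. For Pop, the top frame of $S$ is frame $j+1$, and in $S$ we have
\[
x_{j+1}\mbox{ contains }b_j,\qquad c_{j+1}\ge\bnd(\beta_j),\qquad s\ge\beta_j.
\]
As $s\le s_0<N$, we get $j<L$, and so $c_{j+1}>\beta_{j+1}$. Thus $S$ matches up to $j+1$ and violates $(*)$, a contradiction.
\end{itemize}

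So $(*)$ holds when Halt begins. Its check computes on $c_0=0$, which has no marks to lose. Passing it gives $c_1\ge\bnd(0)>\beta_1$, contrary to $(*)$ for $j=1$. \qed
\end{proof}

\begin{corollary}\label{cor:adequate}(adequacy of the construction)
For $({\cal P}_{k,H},\Init_n,\Unsafe_n)$ the following are equivalent: it is safe; it is abstractly safe; $H(n,s)$ fails for some $s<N$.
\end{corollary}

\begin{proof}
If $H(n,s)$ holds for all $s<N$, then Grow raises the budget of a sufficiently big initial tree to $N$. Proposition~\ref{prop:run} then shows that the instance is unsafe. Otherwise it is abstractly safe by Proposition~\ref{prop:safe}, and hence safe. \qed
\end{proof}

\section{Lower Bounds}

\subsection{Countermodels and Regular Invariants}

We let the budget stop one unit short of $N$. Let $H_0(n,s)$ say that $G$ has an element greater than $s+1$, that is, $s<N-1$. If there is such an element, then there is one that is a successor of a code $c\le s+1$. By (\ref{eq:succ}), exhaustive search finds it in space $O(n+s)$. So $H_0$ is a guard, with an automaton of size polynomial in $k$.

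\begin{theorem}\label{th:lower}(lower bound)
For each $k\ge1$ there is a parameterized tree system ${\cal P}_k$, of size polynomial in $k$ and with rules of three nodes, such that the following holds for all $n\ge1$. The instance $I_{k,n}=({\cal P}_k,\Init_n,\Unsafe_n)$ is abstractly safe, and every nondeterministic tree automaton accepting an inductive invariant of it has more than $2^{K(k,n)}$ states. Moreover, for a fixed polynomial $p$,
\[
2^{K(k,n)}<\cm(I_{k,n})\le2^{K(p(k),\,2n+3)}.
\]
\end{theorem}

\begin{proof}
Let ${\cal P}_k={\cal P}_{k,H_0}$. The guard fails at $N-1$, so the instance is abstractly safe.

Take a large initial tree with at least $N$ cells on the leftmost branch of its budget. Use Grow $N-1$ times to mark the first $N-1$ of these cells, and pass the control state to the root. The resulting tree $\tau$ belongs to every inductive invariant.

Suppose that an automaton with fewer than $N$ states accepts such an invariant. In an accepting run on $\tau$, two of the first $N$ cells of the branch receive the same state. The context between them includes a marked cell, and carries neither a pebble nor the control state. Repeating it gives an accepted configuration with $s\ge N$ that agrees with $\tau$ outside the budget. By Proposition~\ref{prop:run}, this configuration has a run to $\Unsafe_n$, a contradiction.

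So at least $N$ states are needed. The inequalities follow from (\ref{eq:N}), Proposition~\ref{prop:inv} and Theorem~\ref{th:upper}. \qed
\end{proof}

\subsection{Arbitrary Certificates}

A \emph{sound checker} is a one-tape Turing machine that accepts a pair $(I,z)$ only if the instance $I$ is safe. The word $z$ could be a model for another translation, a non-regular invariant, or a proof in a sound formal theory.

\begin{theorem}\label{th:any}(lower bound for any checker)
For each sound checker $V$ and each $k\ge1$ there is a system ${\cal P}$ such that all instances $I_n=({\cal P},\Init_n,\Unsafe_n)$ are abstractly safe, but for all sufficiently large $n$ the checker accepts no pair $(I_n,z)$ within $2^{K(k,n)}$ tape cells, input included.
\end{theorem}

\begin{proof}
For a nondeterministic machine $M$, let $H_M(n,s)$ say that $H_0(n,s)$ holds or that $M$ accepts $1^n$ within $s$ cells. This is a guard. The instance $({\cal P}_{k,H_M},\Init_n,\Unsafe_n)$ is computable from $M$ and $n$, and for fixed $M$ in space polynomial in $n$. By Kleene's recursion theorem there is an $M$ which, on input $1^n$, writes down its own instance $I_n$, guesses $z$, and runs $V$ on $(I_n,z)$, reusing its tape.

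Suppose that $M$ accepts $1^n$ within $N-1$ cells. Then $I_n$ is safe, because $V$ is sound. But $H_M(n,s)$ then holds for all $s<N$, contradicting Corollary~\ref{cor:adequate}. So $M$ does not accept within $N-1$ cells. Hence $H_M(n,N-1)$ fails, and $I_n$ is abstractly safe.

By (\ref{eq:N}), for large $n$ the instance can be written within $N-1$ cells, and $2^{K(k,n)}\le N-1$. If $V$ accepted some $(I_n,z)$ within $2^{K(k,n)}$ cells, then $M$ would accept within $N-1$ cells, which we have excluded. \qed
\end{proof}

\section{A Case Study: Four Colours}

We now measure the bound for the single system ${\cal P}_4$. The theory $\ATR$ of arithmetical transfinite recursion is much stronger than Peano arithmetic. Its proof-theoretic ordinal is $\Gamma_0$, and the ordinals below $\Gamma_0$ are the values of terms over $0$, $+$ and the binary Veblen function $\varphi$.

We use a theorem of Friedman (see \cite{Simpson}, and \cite{Gallier} for a survey): over $\mathsf{ACA}_0$, the following statement implies that every $\Sigma^0_1$ theorem of $\ATR$ is true.

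\begin{quote}
(SW) For every $c$ there is a bound on the length of sequences $t_1,t_2,\dots$ of such terms with $|t_i|\le ci$ and strictly decreasing values.
\end{quote}

\begin{corollary}\label{cor:atr}(no bound provable in $\ATR$)
No provably recursive function of $\ATR$ bounds $n\mapsto\cm(I_{4,n})$. The true statement ``every abstractly safe instance has a finite countermodel'' is unprovable in $\ATR$, even when restricted to the system ${\cal P}_4$.
\end{corollary}

\begin{proof}
The operations $+$ and $\varphi$ are weakly increasing in each argument, and their values are at least as large as their arguments. So $t\preceq t'$ implies that the value of $t$ is at most that of $t'$. A sequence as in (SW) is therefore a bad sequence of trees over three labels.

Take a fourth label $\circ$, and put $u_0=\circ$ and $u_{j+1}=\circ(u_j,\circ)$. Replace each $t_i$ by the block $\circ(t_i,u_{c-1}),\dots,\circ(t_i,u_0)$. An embedding between two of these trees must send root to root, so the new sequence is bad. Block $i$ starts after position $c(i-1)$, and its trees have at most $ci+2c$ nodes. So the sequence is $3c$-controlled, and $K(4,3c)$ is a bound as required in (SW). This argument can be carried out in $\mathsf{ACA}_0$.

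Suppose that a provably recursive $f$ bounds $\cm(I_{4,n})$. Let $\psi$ be the $\Pi^0_1$ sentence saying that, for all $n$, no $n$-controlled bad sequence over four labels has length $f(n)+1$. By Theorem~\ref{th:lower}, $\psi$ is true. The theory $\ATR+\psi$ proves (SW), and hence the $\Sigma^0_1$ soundness of $\ATR$. It therefore proves that $\ATR$ does not refute $\psi$, which is its own consistency. This contradicts G\"odel's second incompleteness theorem.

Finally, suppose that the quoted statement were provable for ${\cal P}_4$. Then the search for either an abstract run to $\Unsafe_n$ or a finite countermodel for $I_{4,n}$ would provably terminate. This would give a provably recursive bound on $\cm(I_{4,n})$. \qed
\end{proof}

Theorem 2 of \cite{L11} has the termination of backward reachability among its hypotheses. The corollary concerns the statement obtained when Kruskal's theorem is used to discharge that hypothesis.

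\section{Related Work}\label{sec:rel}

The systems and their abstraction are from \cite{PTS}, and the translation and its relative completeness are from \cite{L11}. The corresponding result for linear arrays is in \cite{L10}. The link between finite models and tree automata used in Proposition~\ref{prop:inv} is standard; see for example \cite{GL}.

Lower bounds on the size of safety proofs are known for other models. Czerwi\'nski et al.\ \cite{Sep} give a triply exponential bound for deterministic automata separating coverability languages of Petri nets. Czerwi\'nski and J\k{e}drych \cite{CJ} give vector addition systems whose separators have tower size. Padon et al.\ \cite{Padon} use Kruskal's theorem to decide the existence of universal invariants for programs on linked lists, and prove a non-elementary lower bound for that problem.

For decision problems, $\mathbf{F}_{\varepsilon_0}$-completeness is known for priority channel systems \cite{HSS} and for nested counter systems (\cite{DT}, with the lower bound repaired and refined in \cite{BS}). The result closest to our setting is that of Delpy, Muscholl and Sutre \cite{DMS}. They show that parameterized safety for rendez-vous over trees is $\mathbf{F}_{\varepsilon_0}$-complete when a depth bound is part of the input. These lower bounds rest on weak computation of Hardy functions and their inverses, as in \cite{Schn}. Theorems~\ref{th:lower} and~\ref{th:any} work with the bad sequences directly, and need no ordinal notations.

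Several ingredients come from earlier work. Bounding backward reachability by controlled bad sequences is standard \cite{SS}. The operation Grow adapts Mayr's technique for lossy counter machines \cite{Mayr}, in which a space bound can rise only after a computation without losses. Requiring the target to contain the whole parameter $\pi_n$ follows \cite{Schn}. Slowing a sequence down by replacing its members with blocks goes back to Friedman \cite{Simpson}.

\section{Conclusion}

On binary tree systems that monotonic abstraction verifies, the worst-case size of a smallest countermodel is exponential in the length function of Kruskal's theorem, up to the changes of parameters in Theorem~\ref{th:lower}. No sound checker of certificates avoids the lower bound. An explanation of the fast model searches reported in \cite{L11} must therefore use properties of those protocols beyond the success of the abstraction. We have not tried to make ${\cal P}_4$ small, and it remains open how few states a system needs for Corollary~\ref{cor:atr} to hold.

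\begin{thebibliography}{99}

\bibitem{PTS} Abdulla, P.A., Ben Henda, N., Delzanno, G., Haziza, F., Rezine, A. (2008), Parameterized tree systems. In FORTE 2008, LNCS 5048, 69--83.

\bibitem{BS} Balasubramanian, A.R., Schmidt, F. (2026), The complexity of nested reset counter systems. In LICS 2026. arXiv:2605.14850.

\bibitem{CJ} Czerwi\'nski, W., J\k{e}drych, A. (2021), Long runs imply big separators in vector addition systems. arXiv:2105.00052.

\bibitem{Sep} Czerwi\'nski, W., Lasota, S., Meyer, R., Muskalla, S., Narayan Kumar, K., Saivasan, P. (2018), Regular separability of well-structured transition systems. In CONCUR 2018. arXiv:1702.05334.

\bibitem{DT} Decker, N., Thoma, D. (2016), On freeze LTL with ordered attributes. In FoSSaCS 2016, LNCS 9634.

\bibitem{DMS} Delpy, R., Muscholl, A., Sutre, G. (2026), On parameterized verification over tree topologies. arXiv:2606.27172.

\bibitem{Gallier} Gallier, J.H. (1991), What's so special about Kruskal's theorem and the ordinal $\Gamma_0$? \emph{Annals of Pure and Applied Logic} 53, 199--260.

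\bibitem{GL} Goubault-Larrecq, J. (2010), Finite models for formal security proofs. \emph{Journal of Computer Security} 18(6), 1247--1299.

\bibitem{HSS} Haase, C., Schmitz, S., Schnoebelen, Ph. (2013), The power of priority channel systems. In CONCUR 2013. arXiv:1301.5500.

\bibitem{Kruskal} Kruskal, J.B. (1960), Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Transactions of the AMS} 95, 210--225.

\bibitem{L10} Lisitsa, A. (2010), Finite model finding for parameterized verification. arXiv:1011.0447.

\bibitem{L11} Lisitsa, A. (2011), Finite countermodels for safety verification of parameterized tree systems. arXiv:1107.5142.

\bibitem{Mayr} Mayr, R. (2003), Undecidable problems in unreliable computations. \emph{Theoretical Computer Science} 297, 337--354.

\bibitem{Padon} Padon, O., Immerman, N., Shoham, S., Karbyshev, A., Sagiv, M. (2016), Decidability of inferring inductive invariants. In POPL 2016, 217--231.

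\bibitem{SS} Schmitz, S., Schnoebelen, Ph. (2013), The power of well-structured systems. In CONCUR 2013. arXiv:1402.2908.

\bibitem{Schn} Schnoebelen, Ph. (2010), Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In MFCS 2010, 616--628.

\bibitem{Simpson} Simpson, S.G. (1985), Nonprovability of certain combinatorial properties of finite trees. In \emph{Harvey Friedman's Research on the Foundations of Mathematics}, North-Holland.

\end{thebibliography}
\end{document}
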